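\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ce}[1]{[\![#1]\!]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\aB}{\mathfrak{B}}
\newcommand{\pB}{\mathcal{B}}
\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}

\title{Instance-Optimal Tropical Dynamic Programming\\ for Lipschitz Multistage Stochastic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
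Tropical Dynamic Programming (TDP), due to Akian, Chancelier and Tran, encloses the value functions of a Lipschitz Multistage Stochastic Program (MSP) between two approximations whose gap vanishes along the problem-child trajectories. Later work bounds the number of iterations by the size of a grid of the whole state space.

We replace this grid by the smallest set of states at which the costs must be known in order to determine the optimal value up to $\eps$. Its size $N^*(\eps)$ is a lower bound for every method that certifies its answer from Lipschitz information. In fixed dimension, and with a fixed relative margin in the Lipschitz constants, a deterministic variant of TDP attains this bound on every instance up to one logarithm, whatever the horizon and the noise laws. A branching variant needs $N^*(\eps)$ trajectories up to two logarithms.

The original algorithm obeys a similar bound, but with a constant depending on the least likely scenario. We exhibit problems with $N^*(\eps)\le 3$ on which it needs of the order of $\eps^{-n}$ iterations in dimension $n$.
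\end{abstract}

\section{Introduction}

Consider a system which is steered during $T\ge1$ periods from a known state $x_0\in\mathbb{R}^n$. In each period a noise is revealed, a control is then chosen, a cost is paid and the state moves. Minimizing the expected total cost is the Multistage Stochastic Program (MSP)
\begin{equation}\label{MSP}
\begin{aligned}
&\min\ \E\Big[\sum_{t=0}^{T-1}c_t^{\bW_{t+1}}(\bX_t,\bU_t)+\psi(\bX_T)\Big]\\
&\text{s.t. }\ \bX_0=x_0,\quad \bX_{t+1}=f_t^{\bW_{t+1}}(\bX_t,\bU_t),\quad \bU_t\in\mathcal U_t^{\bW_{t+1}}(\bX_t),
\end{aligned}
\end{equation}
where $\bU_t$ is a function of $(\bW_1,\dots,\bW_{t+1})$. We call a feasible control process a \emph{policy}.

\begin{assumption}\label{A1}
The noises $\bW_1,\dots,\bW_T$ are independent and take finitely many values.
\end{assumption}

At time $t$, the letter $w$ ranges over the support of $\bW_{t+1}$, and $p_w>0$ is its probability. For a bounded function $\phi$, the pointwise and average Bellman operators are
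\[
\pB_t^w(\phi)(x)=\inf_{u\in\mathcal U_t^w(x)}\Big(c_t^w(x,u)+\phi\big(f_t^w(x,u)\big)\Big),
\qquad \aB_t(\phi)=\sum_w p_w\,\pB_t^w(\phi).
\]
They are monotone. The value functions are given by $V_T=\psi$ and $V_t=\aB_t(V_{t+1})$, and the value of~\eqref{MSP} is $V_0(x_0)$.

Stochastic Dual Dynamic Programming (SDDP)~\cite{PP} avoids grids by refining lower approximations of $V_t$ along sampled trajectories. Baucke, Downward and Zakeri~\cite{BDZ} also keep upper approximations and follow the \emph{problem-child} trajectory, which always moves to the successor with the largest gap. Akian, Chancelier and Tran~\cite{ACT} extend this scheme to Lipschitz problems and to general max-plus and min-plus approximations, under the name of Tropical Dynamic Programming (TDP). Their main theorem states that the gap along the problem-child trajectory tends to zero. It gives no rate.

Rates for methods of this family are due to Lan~\cite{Lan}, Zhang and Sun~\cite{ZS}, and Forcier and Lecl\`ere~\cite{FL}. With Lipschitz constant $L$ and diameter $D$, the problem-child rule reaches accuracy $\eps$ within $T(1+2LDT/\eps)^n$ iterations, and the exponent $n$ is sharp in the worst case~\cite{ZS}. For sampled trajectories, Lecl\`ere~\cite{Lec} recently proved a bound of order $T(T/\eps)^{n+1}$. Dimension-free bounds exist under convexity assumptions~\cite{BG,BGLM}, which we do not make. For Lipschitz problems, then, the known guarantees are no better than those of a grid. They do not say whether the method is fast on the problems that can be solved fast.

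For the static minimization of a Lipschitz function, this question was answered by Hansen, Jaumard and Lu~\cite{HJL} in dimension one, and up to a logarithm by Bachoc, Cesari and Gerchinovitz~\cite{BCG} in any dimension; see also~\cite{Zhao}. The article~\cite{BCG} is the closest in spirit to this one. We borrow from it the margin in the Lipschitz constant and the idea of perturbing the given instance. Bounds in terms of near-optimal sets are also known for deterministic control~\cite{AGL} and for the regret in reinforcement learning~\cite{CK,SBY}. In an MSP, the precision needed at a state depends on the probability that good policies reach it, and this is not known in advance.

In this article we do the following.
\begin{enumerate}
\item We define the certificate size $N^*(\eps)$ of an MSP, describe it geometrically, and give two new ways of choosing the trial points of TDP (Section~\ref{sec:TDP}).
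\item We bound the work of TDP and of both variants in terms of $N^*(\eps)$, on every instance (Section~\ref{sec:conv}). Theorem~\ref{main} contains the main theorem of~\cite{ACT}.
\item We derive explicit rates, and show that neither the problem-child rule nor plain sampling has the guarantee of the variants (Section~\ref{sec:ex}).
\end{enumerate}

\section{Tropical Dynamic Programming and certificates}\label{sec:TDP}

\subsection{Lipschitz MSP with a margin}

Fix any norm on $\mathbb{R}^n$.

\begin{assumption}[Compactness and recourse]\label{A2}
The state sets $X_0\ni x_0,X_1,\dots,X_T$ are nonempty compact subsets of $\mathbb{R}^n$. For $t<T$, $x\in X_t$ and every $w$, the set $\mathcal U_t^w(x)$ is nonempty and compact. On this set, $c_t^w(x,\cdot)$ and $f_t^w(x,\cdot)$ are continuous, with values in $\mathbb{R}$ and $X_{t+1}$ respectively.
\end{assumption}

\begin{assumption}[Lipschitz regularity with margin $\eta$]\label{A3}
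There are $L_0,\dots,L_T>0$ and $\eta\in(0,1]$ such that $\psi$ is $(1-\eta)L_T$-Lipschitz on $X_T$, and $\aB_t$ sends $L_{t+1}$-Lipschitz functions on $X_{t+1}$ to $(1-\eta)L_t$-Lipschitz functions on $X_t$.
\end{assumption}

The algorithms do not use the value of $\eta$. Under the hypotheses of~\cite{ACT}, for each $L$ there is $L'$ such that $\aB_t$ sends $L$-Lipschitz functions to $L'$-Lipschitz functions~\cite[\S2.1]{ACT}. Choosing the $L_t$ backward in time and large enough, every problem of~\cite{ACT} therefore satisfies Assumption~\ref{A3} with $\eta=1/2$. In general these $L_t$ may grow geometrically with $T-t$. If $\psi$ is $\ell$-Lipschitz and $L'=\ell+\beta L$ with $0\le\beta<1$, one can take $L_t=2\ell/(1-\beta)$ and $\eta=(1-\beta)/2$.

We equip $X_t$ with the distance $d_t(x,y)=L_t\|x-y\|$. \emph{From now on, Lipschitz constants, balls and diameters refer to $d_t$.} Set
\[
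\Gamma=2\sum_{t=0}^T\operatorname{diam}X_t ,
\]
and let $\bar p$ be the smallest probability of a scenario $(w_1,\dots,w_T)$ in the support of the noises. To treat all times alike, we agree that $\aB_T(\cdot)=\psi$ and that sums over $w$ are zero at time $T$.

\subsection{Selection functions and updates}

TDP stores finite sets of $1$-Lipschitz \emph{basic functions}. The lower approximation $\lV_t$ is the maximum of one set and the upper approximation $\uV_t$ is the minimum of another. These symbols always denote the current functions, and
\[
g_t=\uV_t-\lV_t
\]
is the current \emph{gap}. An \emph{update at $(t,x)$} asks two selection functions for basic functions $\underline\phi$ and $\overline\phi$, and adds them to the respective sets. As in~\cite{ACT}, the selection functions are arbitrary provided that they are valid and tight:
\[
\underline\phi\le\aB_t(\lV_{t+1})\quad\text{and}\quad\overline\phi\ge\aB_t(\uV_{t+1})\quad\text{on }X_t,\qquad\text{with equalities at }x.
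\]
One choice is always available, namely the \emph{cones} (compare~\cite{ACC} and~\cite[\S4.4]{ACT})
\[
\underline\phi=\aB_t(\lV_{t+1})(x)-d_t(\cdot,x),\qquad \overline\phi=\aB_t(\uV_{t+1})(x)+d_t(\cdot,x).
\]

Every algorithm below begins with an \emph{initial pass}: one update at each time $t=T,\dots,0$, along an arbitrary trajectory issued from $x_0$. Iterations and trajectories are counted after this pass.

For $t<T$, the \emph{successors} of $(t,x)$ are the states $y^w=f_t^w(x,u^w)$, where $u^w$ attains the minimum in $\pB_t^w(\lV_{t+1})(x)$. All ties are broken by fixed rules.

\begin{lemma}\label{basic}
After the initial pass, the following properties hold.
\begin{enumerate}
\item[(a)] The functions $\lV_t\le V_t\le\uV_t$ are $1$-Lipschitz. Updates can only increase $\lV_t$ and decrease $\uV_t$. The gap $g_t$ is $2$-Lipschitz and $0\le g_t\le\Gamma$.
\item[(b)] For $t<T$ and every bounded $\phi$, the successors of $(t,x)$ satisfy
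\[
\pB_t^w(\phi)(x)-\pB_t^w(\lV_{t+1})(x)\le(\phi-\lV_{t+1})(y^w).
\]
\item[(c)] Let $q=\aB_t(\lV_{t+1})(x)$ and $m=\sum_wp_w\,g_{t+1}(y^w)$ be computed at some moment. After any subsequent update at $(t,x)$, one has $\lV_t(x)\ge q$ and $g_t(x)\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The enclosure of $V_t$ follows from validity and monotonicity of $\aB_t$, by induction on the updates. At the state used in the initial pass, tightness gives $g_T=0$, and $g_t\le\sup g_{t+1}$ for $t<T$. Hence $\sup g_t\le2\sum_{s\ge t}\operatorname{diam}X_s$. The rest of (a) is clear.

For (b), use the control $u^w$ in the infimum defining $\pB_t^w(\phi)(x)$.

Taking $\phi=\uV_{t+1}$ in (b) gives $\aB_t(\uV_{t+1})(x)\le q+m$, which also holds for $t=T$. Later updates can only decrease $\aB_t(\uV_{t+1})(x)$ and increase $\aB_t(\lV_{t+1})(x)$, so tightness yields (c).
\end{proof}

Validity also gives $\uV_t\ge\aB_t(\uV_{t+1})$. Thus, once $g_0(x_0)\le\eps$, the policy that is greedy for the upper approximations is $\eps$-optimal.

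\subsection{Certificates}

Let $\mathcal P$ be the class of problems that differ from~\eqref{MSP} only by their costs $\tilde c_t^w,\tilde\psi$, and that satisfy Assumptions~\ref{A2} and~\ref{A3} with the same $L_t$ but with $0$ in place of $\eta$. The \emph{costs at $(t,x)$} are the functions $c_t^w(x,\cdot)$ for all $w$ if $t<T$, and the number $\psi(x)$ if $t=T$.

\begin{definition}[Certificate]
A family $C=(C_t)_{t\in\ce{0,T}}$ of finite sets $C_t\subset X_t$ is an \emph{$\eps$-certificate} if every problem of $\mathcal P$ having the same costs as~\eqref{MSP} at all $(t,x)$ with $x\in C_t$ has its value within $\eps$ of $V_0(x_0)$. Its size is $|C|=\sum_t|C_t|$, and $N^*(\eps)$ is the smallest size of an $\eps$-certificate.
\end{definition}

No $C_t$ can be empty, since one could then add any constant to the costs of time $t$. Hence $N^*(\eps)\ge T+1$.

\begin{proposition}[Lower bound]\label{lower}
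Consider a method which knows all the data except the costs, reads the costs at finitely many pairs $(t,x)$ of its choice, and returns an interval of length at most $\eps$. Suppose that this interval contains the optimal value for every problem of $\mathcal P$ and every value of the random seed, if there is one. Then, on Problem~\eqref{MSP}, the method reads the costs at $N^*(\eps)$ distinct pairs at least.
\end{proposition}

\begin{proof}
On a problem of $\mathcal P$ with the same costs at the pairs read, the method runs identically and returns the same interval. So these pairs form an $\eps$-certificate.
\end{proof}

TDP with cones is such a method, however its trial points are chosen. In particular it needs at least $N^*(\eps)/(T+1)-1$ trajectories.

Certificates are essentially the families that quantize the states of all good policies at once. For a policy $\pi$, let $J(\pi)$ be its expected cost and $\Delta(\pi)=J(\pi)-V_0(x_0)$. For $\alpha>0$ and a family $C$ of nonempty finite sets, consider the condition
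\begin{equation}\tag{$Q_\alpha$}
\alpha\,e(\pi)\le\eps+\Delta(\pi)\ \text{ for every policy }\pi,\qquad\text{where } e(\pi)=\E_\pi\sum_{t=0}^Td_t(\bX_t,C_t).
\end{equation}

\begin{proposition}\label{quant}
Every $\eps$-certificate satisfies $(Q_\eta)$. Every family satisfying $(Q_2)$ is an $\eps$-certificate.
\end{proposition}

\begin{proof}
Let $C$ be an $\eps$-certificate, and subtract $\eta\,d_t(x,C_t)$ from the costs at $(t,x)$, for all $t\in\ce{0,T}$ and $x\in X_t$. The new Bellman operators are $\aB_t-\eta\,d_t(\cdot,C_t)$, so the new problem lies in $\mathcal P$ by Assumption~\ref{A3}. Its costs are unchanged on $C$. Its value $\inf_\pi\big(J(\pi)-\eta e(\pi)\big)$ is therefore at least $V_0(x_0)-\eps$, which is $(Q_\eta)$.

Conversely, let $\tilde V_t$ be the value functions of a problem of $\mathcal P$ with the same costs on $C$. The functions $\tilde V_t$ and $\aB_t(\tilde V_{t+1})$ are $1$-Lipschitz and agree on $C_t$, so they differ by at most $2d_t(\cdot,C_t)$. By backward induction,
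\[
\inf_\pi\big(J(\pi)-2e(\pi)\big)\le\tilde V_0(x_0)\le\inf_\pi\big(J(\pi)+2e(\pi)\big).
\]
Under $(Q_2)$, the left side is at least $V_0(x_0)-\eps$. Taking an optimal $\pi$ shows that the right side is at most $V_0(x_0)+\eps$.
\end{proof}

A fine enough net of the state sets satisfies $(Q_2)$, so $N^*(\eps)$ is finite for every $\eps>0$.

\subsection{Three ways of choosing the trial points}

\paragraph{The problem-child trajectory.}
This is the algorithm of~\cite{ACT}. Iteration $k$ sets $x_0^k=x_0$ and takes for $x_{t+1}^k$ a successor of $(t,x_t^k)$ with the largest gap. It then updates at $(t,x_t^k)$ for $t=T,\dots,0$. We write $g_t^k$ for the gap at the start of iteration $k$.

\paragraph{Branching TDP.}
Algorithm~\ref{alg:branch} draws a successor in proportion to its probability times its gap, as in Bounded Real-Time Dynamic Programming~\cite{MLG}. It combines this rule with the splitting and killing of particles used in Monte Carlo methods~\cite{KH}: a trajectory may branch where the gap grows, and may stop where the gap shrinks.

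\begin{algorithm}[ht]
\caption{Branching TDP}\label{alg:branch}
\begin{algorithmic}
\STATE \textbf{Main loop.} While $g_0(x_0)>\eps$, call \textsc{Visit}$(0,x_0)$.
\STATE \textbf{Procedure} \textsc{Visit}$(t,x)$. Set $b:=1/g_t(x)$.
\WHILE{$b>0$}
\STATE Compute the successors $y^w$ of $(t,x)$ and $m:=\sum_wp_w\,g_{t+1}(y^w)$.
\STATE Set $\lambda:=\min(b,1/m)$, with $1/0=+\infty$, and $b:=b-\lambda$.
\STATE Draw at most one $w$, each with probability $\lambda p_w\,g_{t+1}(y^w)$.
\STATE If some $w$ was drawn, call \textsc{Visit}$(t+1,y^w)$.
\ENDWHILE
\STATE Update at $(t,x)$.
\end{algorithmic}
\end{algorithm}

Only states with a positive gap are visited. We call one pass through the inner loop a \emph{round}. Each round of a visit except the last has $\lambda=1/m\ge1/\Gamma$ and makes a call, so every visit ends. The visits form a forest, whose paths from a root to a leaf are the \emph{trajectories}. A run with $K$ trajectories has at most $(T+1)K$ updates and $2(T+1)K$ rounds. A trajectory thus costs at most twice as much as an iteration of~\cite{ACT}.

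\paragraph{Pooled TDP.}
Algorithm~\ref{alg:pool} is deterministic. It keeps pools $Z_t\subset X_t$ and updates at all their points, as in point-based value iteration~\cite{PGT}. It adds a single state per iteration. Weighting candidates by their distance to the pool, and accumulating these weights until a new point is paid for, are ideas from online facility location~\cite{Mey,Fot}. The weights are accumulated on \emph{markers}: triples $(t,j,\xi)$ with $j\in\mathbb Z$ and $\xi\in X_t$, each of which carries a counter.

\begin{algorithm}[ht]
\caption{Pooled TDP}\label{alg:pool}
\begin{algorithmic}
\STATE Let $Z_t$ consist of the state used at time $t$ in the initial pass. There is no marker yet.
\WHILE{$g_0(x_0)>\eps$}
\STATE Compute the laws of the following finite Markov chain: $\bY_0=x_0$, $\hat\bY_t$ is a point of $Z_t$ nearest to $\bY_t$, and $\bY_{t+1}$ is the successor of $(t,\hat\bY_t)$ for the noise $\bW_{t+1}$.
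\STATE Set $D:=\E\sum_{t=0}^Td_t(\bY_t,Z_t)$.
\STATE A \emph{candidate} is a pair $(t,y)$ whose \emph{weight} $\Pro(\bY_t=y)\,d_t(y,Z_t)/D$ is positive.
\FOR{each candidate $(t,y)$}
\STATE Let $j$ be the integer with $2^j<d_t(y,Z_t)\le2^{j+1}$.
\STATE Attach the candidate, for this iteration, to one marker $(t,j,\xi)$ with $d_t(y,\xi)\le2^{j-1}$. If there is none, first create the marker $(t,j,y)$ with counter $0$.
\ENDFOR
\STATE Let all counters grow together, each at a speed equal to the total weight attached to it. Stop as soon as a marker having a candidate has counter $1$ (possibly at once).
\STATE Choose one such marker and one of its candidates $(t,y)$, and add $y$ to $Z_t$.
\STATE For $t=T,\dots,0$, update at $(t,z)$ for every $z\in Z_t$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

We show below that $D>0$ inside the loop. With cones, Algorithm~\ref{alg:pool} reads the costs only at the states of the pools.

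\section{Instance-optimal convergence of TDP}\label{sec:conv}

Assumptions~\ref{A1} to~\ref{A3} are in force. We need two lemmas. The first is the usual volume bound.

\begin{lemma}\label{pack}
A ball of radius $R$ contains at most $(1+2R/r)^n$ points that are pairwise more than $r$ apart. Hence every subset $A$ of this ball has an \emph{$r$-net} of at most that size, that is, a subset of $A$ which is within $r$ of every point of $A$.
\end{lemma}

\begin{proof}
The balls of radius $r/2$ around the points are disjoint and lie in a ball of radius $R+r/2$. A maximal such family in $A$ is an $r$-net.
\end{proof}

The second lemma relates the successors computed by an algorithm to a certificate that the algorithm does not know.

\begin{lemma}\label{compare}
Let $C$ be an $\eps$-certificate. For $t=T,\dots,0$, define
\[
R_t=\aB_t(R_{t+1})-\eta\,d_t(\cdot,C_t),\qquad F_t=\lV_t-R_t .
\]
Then $R_t\le V_t$ and $F_0(x_0)\le V_0(x_0)-R_0(x_0)\le\eps$. The function $F_t$ is $2$-Lipschitz, and is nonnegative wherever $g_t$ vanishes. For all $t\in\ce{0,T}$ and $x\in X_t$,
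\begin{equation}\label{onestep}
\eta\,d_t(x,C_t)+\sum_wp_w\,F_{t+1}(y^w)\le\aB_t(\lV_{t+1})(x)-R_t(x).
\end{equation}
\end{lemma}

\begin{proof}
The $R_t$ are the value functions of the perturbed problem in the proof of Proposition~\ref{quant}. So they are $1$-Lipschitz, $R_t\le V_t$, and $R_0(x_0)\ge V_0(x_0)-\eps$. Where $g_t=0$ we have $F_t=V_t-R_t\ge0$. For $t<T$, Lemma~\ref{basic}(b) with $\phi=R_{t+1}$ gives
\[
\sum_wp_wF_{t+1}(y^w)\le\aB_t(\lV_{t+1})(x)-\aB_t(R_{t+1})(x),
\]
which is~\eqref{onestep}. For $t=T$, \eqref{onestep} is an equality by definition of $R_T$.
\end{proof}

We can now state the main result.

\begin{theorem}[TDP competes with the smallest certificate]\label{main}
Let Assumptions~\ref{A1} to~\ref{A3} hold, let $0<\eps<\Gamma$, and set
\[
\Lambda=\Big\lceil\log_2\frac{4(T+1)\Gamma}{\eps}\Big\rceil .
\]
The following bounds hold for all tight and valid selection functions.
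\begin{enumerate}
\item[(i)] With the problem-child rule, the number of iterations $k$ such that $\max_tg_t^k(x_t^k)>\eps$ is at most
\[
\Big(1+\frac{8(T+1)^2}{\eta\,\bar p}\Big)^n\sum_{j\ge0,\ 2^j\eps<\Gamma}N^*(2^j\eps),
\]
and the sum is at most $\Lambda N^*(\eps)$.
\item[(ii)] Branching TDP reaches $g_0(x_0)\le\eps$ almost surely, with an expected number of trajectories at most
\[
4\Big(1+\frac{128}{\eta}\Big)^n\log_2\Big(\frac{1024(T+1)}{\eta}\Big)\,\Lambda\,N^*(\eps).
\]
\item[(iii)] Pooled TDP reaches $g_0(x_0)\le\eps$ with pools of total size
\[
\sum_{t=0}^T|Z_t|\le3\Big(3+\frac{160}{\eta}\Big)^n\,\Lambda\,N^*(\eps).
\]
\end{enumerate}
\end{theorem}

Part (i) implies that $g_t^k(x_t^k)\to0$ for every $t$. As the gaps are $2$-Lipschitz and nonincreasing in $k$, their limit vanishes at every accumulation point of $(x_t^k)_k$. This is the main theorem of~\cite{ACT}.

Part (iii) with cones and Proposition~\ref{lower} determine, on every instance, the number of states at which the costs must be read, up to the factor $3(3+160/\eta)^n\Lambda$. This factor does not involve the noise laws, and involves the horizon only through $\Lambda$.

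\begin{proof}[Proof of Theorem~\ref{main}(i)]
Fix $h=2^j\eps<\Gamma$ and an $h$-certificate $C$ of size $N^*(h)$. We count the iterations $k$ with
\begin{equation}\label{level}
h<\max_tg_t^k(x_t^k)\le2h .
\end{equation}

First, we show that their trajectories stay close to $C$. Apply Lemma~\ref{compare} with $h$ in place of $\eps$, and set $H_t=V_t-R_t$. Then $H_0(x_0)\le h$ and
\[
H_t=\eta\,d_t(\cdot,C_t)+\sum_wp_w\big(\pB_t^w(V_{t+1})-\pB_t^w(R_{t+1})\big),
\]
where all terms are nonnegative. Let $w$ be the noise leading from $x_t^k$ to $x_{t+1}^k$. Keeping only its term, and using $V_{t+1}\ge\lV_{t+1}$, Lemma~\ref{basic}(b) and~\eqref{level}, we get
\[
H_t(x_t^k)\ge p_w\,(\lV_{t+1}-R_{t+1})(x_{t+1}^k)\ge p_w\big(H_{t+1}(x_{t+1}^k)-2h\big).
\]
Iterating from $t=0$ gives, for every $t$,
\begin{equation}\label{close}
\eta\,d_t(x_t^k,C_t)\le H_t(x_t^k)\le(2T+1)h/\bar p .
\end{equation}

Second, we use the threshold argument of~\cite{Lan,ZS}. Let $h_t=h(T+1-t)/(T+1)$ for $t\in\ce{0,T+1}$. Label an iteration satisfying~\eqref{level} by the largest $t$ such that $g_t^k(x_t^k)>h_t$. By the problem-child rule, all successors of $(t,x_t^k)$ have gap at most $h_{t+1}$. So $g_t^{k+1}(x_t^k)\le h_{t+1}$ by Lemma~\ref{basic}(c). If a later iteration $l$ has the same label, then
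\[
2\,d_t(x_t^l,x_t^k)\ge g_t^l(x_t^l)-g_t^l(x_t^k)>h_t-h_{t+1}=h/(T+1).
\]
By~\eqref{close} and Lemma~\ref{pack}, at most $|C_t|\big(1+8(T+1)^2/(\eta\bar p)\big)^n$ iterations have label $t$. Summing over $t$ and $j$ gives the bound. Finally, $N^*$ is nonincreasing and the sum has at most $\Lambda$ terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
Let $C$ be an $\eps$-certificate of size $N^*(\eps)$. We interrupt the main loop after at most $k$ calls and prove the bound for this truncated run. It has finitely many possible outcomes, so all expectations are finite. The claim follows by monotone convergence as $k\to\infty$.

For a visit $v$ at $(t_v,x_v)$, let $a_v>0$ and $a_v'$ be the values of $g_{t_v}(x_v)$ when $v$ starts and when it ends. Set
\[
\kappa_v=1-a_v'/a_v\in[0,1],\qquad r_v=d_{t_v}(x_v,C_{t_v}),\qquad \mathcal K=\E\sum_v\kappa_v .
\]

\emph{Step 1: $\mathcal K$ bounds the number of trajectories.}
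A round that draws nothing has $\lambda m<1$, hence $\lambda=b$, and is the last of its visit. So $v$ is a leaf exactly when its first round draws nothing. Given the past, this has probability $(1-m/a_v)^+$, where $m$ is computed in that round. By Lemma~\ref{basic}(c) we have $a_v'\le m$, so this probability is at most $\kappa_v$. There are no more roots than leaves, and every visit lies on a trajectory. Therefore
\begin{equation}\label{leaves}
\E\,\#\{\text{roots}\}\le\E\,\#\{\text{trajectories}\}\le\mathcal K,\qquad\E\,\#\{\text{visits}\}\le(T+1)\mathcal K .
\end{equation}

\emph{Step 2: the weights $1/a_v$ remove the sampling bias.}
Let $\Phi_t$ be either the constant $1$ or the function $F_t$ of Lemma~\ref{compare}. Let $\Phi_v$ be the value of $\Phi_{t_v}(x_v)$ when $v$ starts. A round calls $y^w$ with probability $\lambda p_wg_{t+1}(y^w)$, and the visit so created starts with gap $g_{t+1}(y^w)$. Condition on the past before each draw. Since $\Phi_{t+1}\ge0$ where $g_{t+1}=0$, we obtain for every $t\in\ce{0,T}$
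\begin{equation}\label{unbiased}
\E\sum_{v:\,t_v=t+1}\frac{\Phi_v}{a_v}\le\E\sum_{v:\,t_v=t}\ \sum_{\text{rounds of }v}\lambda\sum_wp_w\,\Phi_{t+1}(y^w).
\end{equation}
Here $\lambda$, $y^w$ and $\Phi_{t+1}$ are those in force at the draw, and both sides vanish for $t=T$. The numbers $\lambda$ of a visit $v$ add up to $1/a_v$. With $\Phi=1$, we see that $\E\sum_{v:\,t_v=t}1/a_v$ is nonincreasing in $t$. Roots have $a_v>\eps$, so~\eqref{leaves} gives
\begin{equation}\label{mass}
\E\sum_v\frac1{a_v}\le\frac{(T+1)\mathcal K}{\eps}.
\end{equation}

\emph{Step 3: on average, the visits are close to $C$.}
During a visit $v$ at $(t,x)$, the value $\lV_t(x)$ increases by at most $a_v-a_v'=\kappa_va_v$, because $\uV_t(x)$ does not increase. By Lemma~\ref{basic}(c), its final value is at least the number $\aB_t(\lV_{t+1})(x)$ of each round of $v$. Hence~\eqref{onestep} gives, in each of these rounds,
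\[
\sum_wp_wF_{t+1}(y^w)\le F_v+\kappa_va_v-\eta r_v .
\]
Inserting this in~\eqref{unbiased} with $\Phi=F$, we get
\[
\E\sum_{v:\,t_v=t+1}\frac{F_v}{a_v}\le\E\sum_{v:\,t_v=t}\Big(\frac{F_v}{a_v}+\kappa_v-\frac{\eta r_v}{a_v}\Big).
\]
We add these inequalities for $t=0,\dots,T$. (Without weights or branching, a similar telescoping appears in~\cite{EMGM,Lec}.) At a root, $F_v\le\eps<a_v$. Thus
\begin{equation}\label{near}
\eta\,\E\sum_v\frac{r_v}{a_v}\le\mathcal K+\E\,\#\{\text{roots}\}\le2\mathcal K .
\end{equation}

\emph{Step 4: the visits cross many levels.}
Set
\[
\gamma=\frac\eta{32},\qquad\theta=\frac1{16(T+1)},\qquad\delta=\frac\eps{4(T+1)},\qquad\rho_v=\max(\gamma r_v,\theta a_v),
\]
and let $I_v=\{h>\delta:\ a_v'+2\rho_v<h<a_v-2\rho_v\}$. This possibly empty interval lies in $(\delta,\Gamma)$ and below $a_v$. Its length is at least $\kappa_va_v-4\rho_v-\delta$. By~\eqref{leaves}, \eqref{mass} and~\eqref{near},
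\begin{equation}\label{cross}
\E\sum_v\int_{I_v}\frac{dh}h\ \ge\ \E\sum_v\Big(\kappa_v-\frac{4\gamma r_v}{a_v}-4\theta-\frac\delta{a_v}\Big)\ \ge\ \Big(1-\frac14-\frac14-\frac14\Big)\mathcal K=\frac{\mathcal K}4 .
\end{equation}

\emph{Step 5: each level is crossed few times.}
Fix $h>\delta$, and let
\[
M=\Big\lceil\log_2\frac1{2\gamma\theta}\Big\rceil=\Big\lceil\log_2\frac{256(T+1)}\eta\Big\rceil .
\]
For each $s\in C_t$ and $j\in\ce{0,M-1}$, take a $(\gamma2^j\theta h)$-net of the set $\{x\in X_t:d_t(x,s)\le2^{j+1}\theta h\}$. Let $G_t$ be the union of $C_t$ and of these nets. By Lemma~\ref{pack}, we can arrange that
\[
|G_t|\le(M+1)(1+4/\gamma)^n|C_t| .
\]

Let $v$ be a visit at time $t$ with $h\in I_v$. Then $2\gamma r_v<h<a_v$, and in particular $r_v<2^M\theta h$. We claim that some $z\in G_t$ satisfies $d_t(x_v,z)\le\rho_v$. If $r_v\le\theta h$, a nearest point of $C_t$ will do. Otherwise $2^j\theta h<r_v\le2^{j+1}\theta h$ for some $j\in\ce{0,M-1}$, and one of the nets has a point within $\gamma2^j\theta h\le\gamma r_v$ of $x_v$.

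As $g_t$ is $2$-Lipschitz, $g_t(z)\ge a_v-2\rho_v>h$ when $v$ starts, and $g_t(z)\le a_v'+2\rho_v<h$ when $v$ ends. The visits at time $t$ do not overlap and $g_t(z)$ never increases, so a given $z$ serves at most one of them. Hence $h$ belongs to at most $\sum_t|G_t|$ of the intervals $I_v$. Integrating over $h\in(\delta,\Gamma)$,
\[
\sum_v\int_{I_v}\frac{dh}h\le(M+1)\Big(1+\frac{128}\eta\Big)^n|C|\,\ln\frac\Gamma\delta .
\]
We have $M+1\le\log_2(1024(T+1)/\eta)$ and $\ln(\Gamma/\delta)\le\Lambda$. Together with~\eqref{cross} and~\eqref{leaves}, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
Let $C$ be an $\eps$-certificate of size $N^*(\eps)$, and consider the start of an iteration. All points of the pools have just been updated, backward in time. By tightness, Lemma~\ref{basic}(b) and~\eqref{onestep}, every $z\in Z_t$ and its successors satisfy
\[
g_t(z)\le\sum_wp_w\,g_{t+1}(y^w),\qquad\eta\,d_t(z,C_t)+\sum_wp_w\,F_{t+1}(y^w)\le F_t(z).
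\]
Take $z=\hat\bY_t$. Since $g_t$ and $F_t$ are $2$-Lipschitz,
\begin{align*}
\E\,g_t(\bY_t)&\le\E\,g_{t+1}(\bY_{t+1})+2\,\E\,d_t(\bY_t,Z_t),\\
\eta\,\E\,d_t(\hat\bY_t,C_t)+\E\,F_{t+1}(\bY_{t+1})&\le\E\,F_t(\bY_t)+2\,\E\,d_t(\bY_t,Z_t),
\end{align*}
where the terms of index $T+1$ are zero. Summing the first line over $t$ gives $\eps<g_0(x_0)\le2D$. In particular $D>0$, and the weights of the candidates add up to $1$. Summing the second line gives $\eta\,\E\sum_td_t(\hat\bY_t,C_t)\le\eps+2D\le4D$. By the triangle inequality,
\begin{equation}\label{fiveD}
\eta\,\E\sum_{t=0}^Td_t(\bY_t,C_t)\le5D .
\end{equation}

Call a candidate $(t,y)$ \emph{useful} if
\[
d_t(y,C_t)\le\frac{20}\eta\,d_t(y,Z_t)\qquad\text{and}\qquad d_t(y,Z_t)>\frac\eps{8(T+1)} .
\]
By~\eqref{fiveD}, the candidates violating the first condition have total weight at most $1/4$. Those violating the second have total weight at most $\eps/(8D)\le1/4$. So in every iteration the useful candidates carry at least half of the weight.

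Call a marker \emph{useful} if a useful candidate is attached to it in some iteration. If $(t,j,\xi)$ is useful, then $(2^j,2^{j+1}]$ meets $\big(\eps/(8(T+1)),\Gamma/2\big]$, which leaves at most $\Lambda+1$ values of $j$. Moreover
\[
d_t(\xi,C_t)\le2^{j-1}+\frac{20}\eta\,2^{j+1}=\Big(1+\frac{80}\eta\Big)2^{j-1}.
\]
By construction, markers with the same $(t,j)$ are more than $2^{j-1}$ apart. By Lemma~\ref{pack}, there are at most
\[
B=(\Lambda+1)(3+160/\eta)^n|C|
\]
useful markers. They receive at least half of every increase of the counters, and no counter exceeds $1$. So the sum of all counters never exceeds $2B$.

Each iteration chooses a marker $(t,j,\xi)$ with counter $1$ and adds to $Z_t$ a point within $2^{j-1}$ of $\xi$. From then on, every $y$ within $2^{j-1}$ of $\xi$ has $d_t(y,Z_t)\le2^j$, so this marker never receives a candidate again. The chosen markers are therefore distinct, and there are at most $2B$ iterations. Finally, $T+1\le|C|$ and $\Lambda\ge3$ give
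\[
\sum_t|Z_t|\le T+1+2B\le3(3+160/\eta)^n\Lambda|C|.\qedhere
\]
\end{proof}

\begin{remark}\label{nomargin}
The proof of (ii) does not use the Lipschitz continuity of $R_t$, and uses the certificate only through $(Q_\eta)$. So, even without any margin, (ii) holds with $\alpha$ and $|C|$ in place of $\eta$ and $N^*(\eps)$, for every $\alpha\in(0,1]$ and every $C$ satisfying $(Q_\alpha)$. Taking $\alpha=1$ and $\eps/(T+1)$-nets of the state sets, Branching TDP meets the worst-case bound of~\cite{ZS} up to two logarithms and a factor depending only on $n$.
\end{remark}

\section{Illustrations}\label{sec:ex}

We first bound $N^*(\eps)$ under a growth condition, and then examine the factors in Theorem~\ref{main}.

\subsection{Rates under a growth condition}

\begin{proposition}\label{rates}
Let $A_t\subset X_t$ be nonempty sets which can be covered by $O(r^{-m})$ balls of radius $r$ as $r\to0$, where $0\le m\le n$. Suppose that, for some $q\ge1$ and $K>0$, every policy satisfies
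\[
\E_\pi\sum_{t=0}^Td_t(\bX_t,A_t)^q\le K\Delta(\pi).
\]
Set $\sigma=n-(n-m)/q$. As $\eps\to0$, we have $N^*(\eps)=O(\eps^{-\sigma})$ if $\sigma>0$, and $N^*(\eps)=O(\log(1/\eps))$ if $\sigma=0$.
\end{proposition}

\begin{proof}
Choose $c>0$ with $2c(T+1)\le1$ and $2^{q+1}cK\le1$. Consider the radii $r=2^j\eps^{1/q}$, $j\ge0$, up to the first one exceeding $\Gamma$. By Lemma~\ref{pack}, the set $\{x\in X_t:d_t(x,A_t)\le r\}$ has a $cr^q$-net of size $O(r^{-m-n(q-1)})=O(r^{-q\sigma})$. The union $C_t$ of these nets has the announced size, and
\[
d_t(x,C_t)\le c\,\big(\eps+2^qd_t(x,A_t)^q\big)\qquad\text{for all }x\in X_t .
\]
So $C$ satisfies $(Q_2)$, and Proposition~\ref{quant} applies.
\end{proof}

By Theorem~\ref{main}(i), the unmodified algorithm of~\cite{ACT} then needs $O(\eps^{-\sigma})$ iterations when $\sigma>0$. For instance, quadratic growth around finitely many states gives $O(\eps^{-n/2})$, with neither convexity nor smoothness.

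The linear-polyhedral problems of~\cite[\S4]{ACT} are linear programs on the scenario tree. If their optimal state process is unique, Hoffman's error bound~\cite{Hof} (the distance from a feasible point of a linear program to the optimal set is at most a constant times its excess cost) gives the growth condition with $q=1$ and $m=0$. Then $O(\log^2(1/\eps))$ iterations suffice, even with cones.

\subsection{The usual rules do not compete with $N^*$}

In the remaining examples, $T=1$, $X_0=\{x_0\}$, $X_1=[-1,1]^n$, $L_0=L_1=1$, the norm is the supremum norm, and the basic functions are cones. We denote by $Z$ the set of states updated at time $1$. All certificates have $C_0=\{x_0\}$.

Let the costs be zero, so that $\eta=1$, and let $\bX_1=\bW_1$, with no control. Make the initial pass at $0$. After each iteration, $g_1=2d_1(\cdot,Z)$ and $g_0(x_0)=2\,\E\,d_1(\bW_1,Z)$.

\emph{Problem child.} Let $k\ge1$, $\eps=1/(4k)$, $G=\{0,1/k,\dots,1\}^n$ and $\bar y=(1/(3k),0,\dots,0)$. Spread probability $\eps/2$ uniformly over $G\setminus\{0\}$, and share the rest equally between $0$ and $\bar y$. Then $C_1=\{0,\bar y\}$ satisfies $(Q_2)$, so $N^*(\eps)\le3$. As long as $\bar y\notin Z$,
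\[
g_0(x_0)\ge\frac{1-\eps/2}{3k}\ge\frac7{24k}>\eps .
\]
Meanwhile $\bar y$ has gap $2/(3k)$, and every point of $G\setminus Z$ has gap at least $2/k$. The problem-child rule therefore exhausts $G$ before choosing $\bar y$, and needs $(k+1)^n>(4\eps)^{-n}$ iterations. The constant in Theorem~\ref{main}(i) must thus depend on the noise law.

\emph{Sampling from the noise law.} Let $\bW_1$ be a given vertex of $X_1$ with probability $\eps$, and $0$ otherwise. Again $N^*(\eps)\le3$. The gap at $x_0$ equals $2\eps$ until the vertex is drawn, which takes $1/\eps$ iterations on average.

On both families, parts (ii) and (iii) of Theorem~\ref{main} give $O(\log(1/\eps))$ for fixed $n$.

\subsection{The logarithm and the margin}

The next two examples are deterministic, with $\bX_1=\bU_0$. They apply to every rule whose trial points at time $1$ are successors of $(0,x_0)$, in particular to the three rules above.

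\emph{The logarithm is needed.} Let $n=1$, $\psi=0$, $k\ge1$, $\eps=3\cdot4^{-k}$ and $\zeta=4^{-k}/k$. The controls are $y_j=(-1/4)^j$ for $j\in\ce{0,k}$, with costs $|y_j|+j\zeta$. A problem of $\mathcal P$ with these costs at $x_0$ and with $\tilde\psi(0)=0$ has $|\tilde\psi(y)|\le|y|$, so its value lies in $[0,\eps]$. Hence $N^*(\eps)=2$.

Make the initial pass at $y_0$, and suppose that $Z=\{y_0,\dots,y_i\}$ with $i<k$. The successor minimizes $|y_j|+j\zeta-d_1(y_j,Z)$. This quantity is positive for $j\le i$. For $j>i$ it is at least $-4^{-i}+j\zeta$, with equality for $j=i+1$. So the successor is $y_{i+1}$, and
\[
\lV_0(x_0)\le-4^{-i}+(i+1)\zeta\le-\eps,\qquad\text{while }V_0(x_0)>0 .
\]
The algorithm cannot stop before it has added $k=\log_4(3/\eps)$ points.

\emph{A power of $1/\eta$ is needed.} Let the controls be the points of the unit sphere, at zero cost. Let $\psi=-(1-\eta)\|\cdot\|$ and $\eps=\eta$. Knowing $\psi$ at $0$ and at one point of the sphere confines the value to $[-1,-1+\eta]$, so $N^*(\eps)\le3$. But $Z$ lies on the sphere, so
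\[
g_0(x_0)\ge\max_{\|u\|=1}d_1(u,Z).
\]
At termination, the balls of radius $\eta$ around $Z$ must cover a facet of the cube. Comparing volumes gives $|Z|\ge\eta^{-(n-1)}$.

\section*{Conclusion}

\begin{itemize}
\item The number of states needed to certify the value of a Lipschitz MSP is $N^*(\eps)$, up to one logarithm and a factor depending only on $n$ and $\eta$. The deterministic Pooled TDP achieves it.
\item Branching TDP needs $N^*(\eps)$ trajectories, up to two logarithms and a factor of the same kind, uniformly in the noise laws.
\item The gap along problem-child trajectories vanishes at a rate governed by $N^*$, but not uniformly in the noise laws.
\end{itemize}

\section*{Perspectives}

\begin{itemize}
\item Up to the factors above, our bounds on the number of \emph{updates} are $(T+1)N^*(\eps)$ for Branching TDP and $N^*(\eps)^2$ for Pooled TDP. We do not know whether about $N^*(\eps)$ updates always suffice.
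\item The lower bound concerns methods that use only Lipschitz information and never err. With convexity and affine cuts, Theorem~\ref{main} remains valid but need not be optimal.
\end{itemize}

\end{document}
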